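# An Interior-Point Algorithm for Semidefinite Programming with Data-Independent log log(1/ε) Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence theory gives accuracy $\epsilon$ in $\mathcal O(\log\log(1/\epsilon))$ Newton steps, but only inside a neighborhood that depends on the problem. This paper proves bounds of that order which hold from the first iteration, for semidefinite programming in exact arithmetic. The algorithm starts on the central path and reduces the barrier parameter from $1$ to $\epsilon$ by solving $\mathcal O(\sqrt n\log(1/\epsilon))$ linear systems, where $n$ is the matrix order. If this part of the path stays within affine-invariant distance $r_0$ of $K$ algebraic arcs of degree $\delta$, then it solves at most $\mathrm{poly}(n,\delta,r_0)\,K\log\log(1/\epsilon)$ systems. In particular, it never solves more than $2^{\mathcal O(n^2)}\log\log(1/\epsilon)$ systems, whatever the data. Nondegeneracy, strict complementarity, and second-order conditions are not assumed.

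**Keywords:** interior-point methods, affine scaling, semidefinite programming, central path, iteration complexity

## 1. Introduction

Interior-point methods come with two kinds of guarantees. The global theory [14] gives $\mathcal O(\sqrt n\log(1/\epsilon))$ Newton steps, uniformly in the data. The local theory gives the much smaller count $\mathcal O(\log\log(1/\epsilon))$, but only after an iteration that depends on the instance. We begin by reviewing the local results and the attempts to obtain bounds free of the data.

For nonlinear programming, fast local convergence was proved by El-Bakry et al. [5] and Yamashita and Yabe [23] for primal-dual methods, and by Vicente [22] for the affine-scaling method. These papers assume regularity, strict complementarity, and second-order sufficiency, and their radius of convergence depends on the margin by which each assumption holds. Heinkenschloss et al. [6] remove strict complementarity for problems with simple bounds. Global convergence and polynomiality are explicitly left aside in [22].

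For semidefinite programming, superlinear convergence under strict complementarity goes back to [9, 11, 17]. Without that assumption the eigenvalues can vanish at several different rates along the central path [19, 20], and the path becomes analytic only after a reparametrization [4]. Mohammad-Nezhad, Sampourmahani, and Terlaky [12] recently used this ramification to design superlinear methods. Quadratic rates are also known for a stratified Gauss-Newton method under second-order and constraint qualification conditions [3], and for iterative refinement, where each step solves a semidefinite program [13].

Bounds free of the data are known in linear programming. The iteration count of Vavasis and Ye [21] depends only on the constraint matrix. Allamigeon, Dadush, Loho, Natura, and Végh [2] gave a method whose count is within a polynomial factor of the number of segments of any polygonal curve in a wide neighborhood of the path. Their count is at most $2^{\mathcal O(n)}$, and exponentially many segments can be necessary [1]. Outside interior-point methods, Renegar [18] approximates solutions of general semialgebraic problems with a $\log\log(1/\epsilon)$ dependence, by elimination procedures whose cost is exponential in the number of variables.

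We know of no counterpart of [2] for semidefinite programming. A count of segments cannot give one with a $\log\log(1/\epsilon)$ worst case, because a problem of order three already requires $\Omega(\log(1/\epsilon))$ segments. We present an algorithm that keeps the bound $\mathcal O(\sqrt n\log(1/\epsilon))$ and, started on the central path, has the following properties.

1. If the path can be followed within distance $r_0$ by $K$ algebraic arcs of degree $\delta$, it solves at most $\mathrm{poly}(n,\delta,r_0)\,K\log\log(1/\epsilon)$ linear systems. The arcs need not be known or computable.
2. Its count is within a factor $\mathrm{poly}(n)\log\log(1/\epsilon)$ of the number of segments of any polygonal trajectory in a fixed wide neighborhood.
3. Its count is at most $2^{\mathcal O(n^2)}\log\log(1/\epsilon)$ for all real data.

Our starting point is the observation in [22, Section 2.4] that the limiting behavior of the scaling selects a smooth system to which Newton's method applies. Here such a system is attached to each long stretch of the path, and its unknown is the scaling matrix itself. Its Jacobian turns out to be nonsingular automatically, with a bound free of the data. The proof of this fact was suggested by Kempf's treatment of stabilizers of optimal flags [8]. The piecewise linear picture of the path in logarithmic scale comes from [1]. Geodesic updates were used by Permenter [16], and equations for an unknown face by Kolmogorov, Naldi, and Zapata [10].

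We treat neither nonconvex problems nor bit complexity. Section 2 describes the algorithm, Section 3 contains the technical lemmas, and Section 4 derives the iteration bounds.

## 2. The interior-point algorithm

Let $\mathbb S^n$ be the space of symmetric matrices of order $n\ge2$, with the trace inner product, and let $N=n(n+1)/2$. Let $\mathcal L\subset\mathbb S^n$ be a subspace of dimension $m$, with $0<m<N$. For $P,R\succ0$, consider the problem

$$\begin{array}{ll}\text{minimize}&\langle R,X\rangle-\log\det X\\ \text{subject to}&X-P\in\mathcal L,\quad X\succ0.\end{array}$$

Its unique solution $X[P,R]$ is analytic in $(P,R)$ and is characterized by

$$X-P\in\mathcal L,\qquad X^{-1}-R\in\mathcal L^\perp,\qquad X\succ0.\tag{1}$$

The central path is $X(t)=X[e^{-t}I,I]$ for $t\ge0$, and $\mu=e^{-t}$ is the barrier parameter. We have $X(0)=I$ and, by (1),

$$X(t)=X[e^{s-t}X(s),\,X(s)^{-1}].\tag{2}$$

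We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $G\circ W=GWG^\top$. The two metrics

$$d(X,Y)=\|\log(X^{-1/2}\circ Y)\|,\qquad d_F(X,Y)=\|\log(X^{-1/2}\circ Y)\|_F$$

on the positive definite matrices are invariant under congruence and inversion. The inequality $d(X,Y)\le r$ means $e^{-r}X\preceq Y\preceq e^rX$.

A matrix $X\succ0$ is *centered at $t$* if $X-e^{-t}I\in\mathcal L$ and $d_F(X,X(t))\le3/50$. We take $\epsilon=e^{-T}$ with $T\ge3$ an integer, so that $\log T=\log\log(1/\epsilon)$. The task is to compute a matrix centered at $T$. All constants implied by $\mathcal O(\cdot)$ are absolute.

### 2.1. Motivation

The problem studied in [22] is to minimize $f(x)$ subject to $g(x)=0$ and $x\ge0$. It is a semidefinite program when $g$ is affine and the epigraph of $f$ has a semidefinite representation. A primal-dual pair of semidefinite programs of order $n_0$ fits our setting, with $n=2n_0+1$, in two ways.

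Suppose first that a central pair is known. After scaling, this pair is $(I,I)$, and the linear constraints read $X\in I+\mathcal U$ and $Z\in I+\mathcal U^\perp$ for a subspace $\mathcal U$. Set

$$\mathcal L=\Big\{\operatorname{diag}(U-\sigma I,\,V-\sigma I,\,-\sigma):\ U\in\mathcal U,\ V\in\mathcal U^\perp,\ \sigma=\tfrac{\operatorname{tr}U+\operatorname{tr}V}{n_0}\Big\}.\tag{3}$$

The central pair $(X_\mu,Z_\mu)=(I+U,I+V)$, defined by $X_\mu Z_\mu=\mu I$, has $\sigma=\mu-1$. The matrix $\operatorname{diag}(V-\sigma I,U-\sigma I,0)$ is orthogonal to $\mathcal L$. Hence (1) gives

$$X(t)=\operatorname{diag}(X_\mu,Z_\mu,1).$$

A matrix centered at $T$, divided by its last diagonal entry, yields a strictly feasible pair with duality gap at most $2n_0\epsilon$.

Suppose instead only that an optimal pair $(X_*,Z_*)$ with zero gap exists. Let $\mathcal L$ consist of the matrices $\operatorname{diag}(X,Z,\tau)$ that satisfy the linear equations of primal feasibility, dual feasibility, and zero gap, homogenized by $\tau$. Put $W_*=\operatorname{diag}(X_*,Z_*,1)$. By (1), $\langle W_*,X(t)^{-1}\rangle=\operatorname{tr}W_*$, so the last diagonal entry of $X(t)$ is at least $1/\operatorname{tr}W_*$. Let $W$ be centered at $T$, with $\epsilon\operatorname{tr}W_*\le1/4$. Then $W-\epsilon I$, normalized to $\tau=1$, satisfies all the linear equations and has eigenvalues at least $-2\epsilon\operatorname{tr}W_*$.

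We will see that $X(t)$ stays close, over long intervals, to curves $G\circ e^{-tA}$ with $A$ diagonal and rational. A short piece of such an interval reveals $A$, but it gives only a few digits of $G$. Extrapolation over a length $\ell$ may need a number of digits proportional to $\ell$. The algorithm obtains these digits by Newton's method.

### 2.2. Algorithm and notation

The Newton step at $X\succ0$ for the data $(P,R)$ is $X^+=X+\Delta X$, where

$$X+\Delta X-P\in\mathcal L,\qquad X^{-1}-X^{-1}\Delta XX^{-1}-R\in\mathcal L^\perp.\tag{4}$$

After the affine scaling that maps $X$ to $I$, system (4) is an orthogonal decomposition, so it has a unique solution. We put $\lambda=\|X^{-1/2}\circ\Delta X\|_F$.

The first procedure tries to center a prediction $Y$. Like the usual infeasible methods [17], it starts from a point that dominates the target.

**Algorithm 2.1 (Corrector).** The input is $Y\succ0$, $t$, and $\rho>0$.

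1. For $\kappa\in[1,e^{2\rho}]$ and $\nu=(\kappa-1)/(e^{2\rho}-1)$, define
$$P_\kappa=(1-\nu)e^{-t}I+\nu e^\rho Y,\qquad R_\kappa=\big((1-\nu)I+\nu e^\rho Y^{-1}\big)/\kappa.$$
2. Start at $X=e^\rho Y$. Reduce $\log\kappa$ from $2\rho$ to $0$ in $\lceil48n\rho\rceil$ equal decrements, taking one Newton step for $(P_\kappa,R_\kappa)$ after each. Reject if an iterate is not positive definite.
3. Take one more Newton step for $(e^{-t}I,I)$. Accept its result if $\lambda\le1/11$, and reject otherwise.

The predictor requires some linear algebra. We identify $\mathbb S^n$ isometrically with $\mathbb R^N$, with coordinates indexed by the pairs $\alpha=(i,j)$, $i\le j$. Let $J$ be a set of $m$ coordinates that parametrize an $m$-dimensional subspace $\mathcal M$. The *tableau* $\Phi_J(\mathcal M)$ is the matrix such that

$$W_{J^c}=\Phi_J(\mathcal M)\,W_J\qquad\text{for all }W\in\mathcal M.$$

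For a matrix $V$ with $M$ rows and $l$ independent columns, let $\operatorname{vol}V=\det(V^\top V)^{1/2}$. *Pivoting* on $V$ means orthonormalizing its columns and then selecting $l$ rows by Gram-Schmidt, always taking a row with largest residual. The squared residuals sum to at least one at every stage. The selected set $J$ therefore satisfies

$$|\det V_J|\ge M^{-l/2}\operatorname{vol}V.\tag{5}$$

For $A=\operatorname{diag}(a_i)$ we define the nilpotent algebra

$$\mathcal N(A)=\{H\in\mathbb R^{n\times n}:\ H_{ij}=0\text{ unless }a_i>a_j\}.$$

The main algorithm has a real parameter $r\ge\log(2n)$ and an integer parameter $q\ge1$. Both are removed in Section 4. We set

$$S=\big\lceil c\,r\,(n^6q^2+\sqrt n\log T)\big\rceil,\tag{6}$$

where $c\ge1$ is the absolute constant of Lemma 3.5.

**Algorithm 2.2 (Interior-point algorithm).**

1. Set $t_0=0$ and $X_0=I$.
2. For $k=0,1,\dots$, while $t_k<T$, do

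   2.1 Starting at $(t_k,X_k)$, increase $t$ in increments of $1/\lceil8\sqrt n\rceil$, taking one Newton step for $(e^{-t}I,I)$ after each. Stop if $T$ is reached. Otherwise let $X_k'$ be the point obtained at $t_k+2S$.

   2.2 Compute $B$ and a diagonal $A'$ with nondecreasing entries such that
   $$X_k=B\circ e^{SA'},\qquad X_k'=B\circ e^{-SA'}.$$
   Obtain $A$ by rounding each entry of $A'$ to a nearest fraction with denominator at most $q$.

   2.3 Select $J$ by pivoting on a basis of $B^{-1}\circ\mathcal L$, and define
   $$F(H)=\Phi_J\big(((I+H)B^{-1})\circ\mathcal L\big),\qquad H\in\mathcal N(A).$$
   Select $\dim\mathcal N(A)$ components of $F$ by pivoting on the Jacobian $F'(0)$, and call the resulting map $f$. Let $H$ be the result of $\lceil\log_2T\rceil$ Newton steps for $f=0$, started at $0$. If any of these operations is undefined, set $(t_{k+1},X_{k+1})=(t_k+2S,X_k')$ and skip Step 2.4.

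   2.4 Define
   $$Y_k(t)=\big(B(I+H)^{-1}\big)\circ e^{-(t-t_k-S)A}.$$
   Bisect over the integers, with initial lower end $t_k+2S$ and upper end $T+1$. A trial value $t$ becomes the lower end if the corrector accepts $(Y_k(t),t,8r)$, and the upper end otherwise. When the ends are adjacent, let $t_{k+1}$ be the lower end and $X_{k+1}$ the point computed for it.

We measure work by the number of Newton systems solved in Steps 2.1, 2.3, and 2.4. Each has at most $N$ unknowns and is formed with polynomially many arithmetic operations and scalar exponentials. An iteration also uses one generalized eigenvalue decomposition, $n$ logarithms and roundings, and two pivotings.

### 2.3. Geodesic and algebraic arcs

A closed interval is an *$(r,q)$-arc* if there are a nonsingular $G$, a positive integer $p\le q$, and a diagonal $A$ with entries in $\frac1p\mathbb Z$ such that, throughout the interval,

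$$d\big(X(t),\,G\circ e^{-tA}\big)\le r.\tag{7}$$

The comparison curve in (7) is a geodesic for $d_F$. We denote by $K_{r,q}$ the least number of $(r,q)$-arcs that cover $[0,T]$.

A closed interval is an *algebraic arc of degree $\delta$ and width $r_0$* if $d(X(t),Y(e^{-t}))\le r_0$ on it for some continuous positive definite function $Y(\mu)$. We require that $Y$ be analytic in the interior and that its graph lie on an irreducible complex algebraic curve of degree at most $\delta$. Segments have degree one. Polynomial and rational predictors of higher order give larger degrees.

## 3. Technical lemmas

The first two lemmas adapt standard estimates to our distances.

**Lemma 3.1.** *Let $\hat X=X[P,R]$ and $\gamma=d_F(X,\hat X)$, and consider the step (4).*

1. *If $\gamma\le1/5$, then $X^+\succ0$ and $d_F(X^+,\hat X)\le3/50$.*
2. *If $\gamma\le3/50$, then $\lambda\le1/11$.*
3. *If $\lambda\le1/11$, then $\gamma\le1/5$.*

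**Proof:** Scale so that $X=I$. Let $\sigma=\operatorname{tr}(\hat X+\hat X^{-1}-2I)$, so that $\gamma^2\le\sigma\le2\cosh\gamma-2$. By (1) and (4),

$$I+\Delta X-\hat X\in\mathcal L,\qquad I-\Delta X-\hat X^{-1}\in\mathcal L^\perp.$$

These two matrices are orthogonal and their sum is $2I-\hat X-\hat X^{-1}$. Hence $\|X^+-\hat X\|_F\le\sigma$.

If $\gamma\le1/5$, then $\|\hat X^{-1/2}\circ X^+-I\|_F\le e^{\gamma}\sigma\le1/20$, which proves the first claim. The second follows from $\lambda\le e^\gamma-1+\sigma$. For the third, orthogonality gives

$$\sigma+\lambda^2=\langle\Delta X,\hat X-\hat X^{-1}\rangle\le\lambda\sqrt{\sigma(\sigma+4)}.$$

Thus $\gamma^2\le\sigma\le4\lambda^2/(1-\lambda^2)\le1/30$. □

**Lemma 3.2.** *For $s\le t$ we have $d_F(X(s),X(t))\le\sqrt n\,(t-s)$ and*

$$\frac{e^{s-t}}{2n}X(s)\preceq X(t)\preceq2nX(s).\tag{8}$$

*Every point accepted by the corrector is centered at $t$, and the corrector accepts whenever $d(Y,X(t))\le\rho$.*

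**Proof:** Let $(P,R)$ vary smoothly, and scale so that $X[P,R]=I$ at the point considered. From (1),

$$\dot X=\operatorname{proj}_{\mathcal L^\perp}\dot P-\operatorname{proj}_{\mathcal L}\dot R,\qquad\operatorname{tr}P+\operatorname{tr}R=n+\langle P,R\rangle.\tag{9}$$

Apply this to (2). At $t=s$, the first identity bounds the speed of the path by $\|I\|_F=\sqrt n$. The second identity reads

$$e^{s-t}\langle X(s),X(t)^{-1}\rangle+\langle X(t),X(s)^{-1}\rangle=n(1+e^{s-t}),$$

which implies (8). Accepted points are centered by Lemma 3.1.

Now let $\hat X=X(t)$ and $d(Y,\hat X)\le\rho$. In the definitions of $P_\kappa$ and $R_\kappa$, we may replace $e^{-t}I$ by $\hat X$ and $I$ by $\hat X^{-1}$ without changing (1) or (4). Then

$$P_\kappa=\hat X+(\kappa-1)U,\qquad R_\kappa=V+(\hat X^{-1}-V)/\kappa,$$

with constant matrices $0\preceq U\preceq\hat X$ and $0\preceq V\preceq\hat X^{-1}$. The derivatives with respect to $\log\kappa$ therefore satisfy $0\preceq\dot P\preceq P$ and $0\preceq-\dot R\preceq R$. Moreover,

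$$\kappa\langle P_\kappa,R_\kappa\rangle\le n\big((1-\nu)^2+2\nu(1-\nu)e^{2\rho}+\nu^2e^{2\rho}\big)\le2n\kappa.$$

By (9), the speed of $X[P_\kappa,R_\kappa]$ is at most $3n$, so each decrement moves this point by at most $1/8$. The starting point $e^\rho Y$ is exact, and $3/50+1/8<1/5$. Induction with Lemma 3.1 shows that the corrector accepts. □

The same induction shows that all the points of Step 2.1, and all the $X_k$, are centered.

The next lemma limits how often a good set of pivots has to change along a geodesic. Its proof uses the monotonicity familiar from Toda flows.

**Lemma 3.3.** *Let $V\in\mathbb R^{N\times m}$ have rank $m$, let $D=\operatorname{diag}(w_\alpha)$, and let $\varphi(t)=\log\operatorname{vol}(e^{tD}V)$. The real line splits into at most $N^2$ intervals, on each of which $\varphi$ is within $N^2$ of an affine function whose slope is an integer combination of the $w_\alpha$.*

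**Proof:** Order the coordinates so that $w_1\ge\dots\ge w_N$. Let $\Pi(t)$ be the orthogonal projector onto the range of $e^{tD}V$. Then $\varphi'=\operatorname{tr}(D\Pi)$ and $\Pi'=D\Pi+\Pi D-2\Pi D\Pi$. With $g_j=w_j-w_{j+1}$ and $\psi_j=\sum_{\alpha\le j}\Pi_{\alpha\alpha}\in[0,m]$, we have

$$\varphi'=mw_N+\sum_{j<N}g_j\psi_j.$$

Let $\theta_i\in[0,1]$ be the eigenvalues of the leading $j\times j$ block of $\Pi$. Since $\Pi^2=\Pi$,

$$\psi_j'=2\sum_{\alpha\le j<\beta}(w_\alpha-w_\beta)\Pi_{\alpha\beta}^2\ \ge\ 2g_j\sum_i\theta_i(1-\theta_i)\ \ge\ g_j\operatorname{dist}(\psi_j,\mathbb Z).$$

Replace each $\psi_j$ by its nearest integer in the formula for $\varphi'$, rounding ties upward. As $\psi_j$ is nondecreasing, the resulting step function has at most $(N-1)m$ jumps. The integral of the absolute error is at most $\sum_j\int\psi_j'\le(N-1)m$. □

For an $(r,q)$-arc with data $G$, $A$, $p$, we apply the lemma to a basis $V$ of $G^{-1}\circ\mathcal L$ and to the weights

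$$w_{(i,j)}=(a_i+a_j)/2.$$

Then $e^{tD}$ is the congruence by $e^{tA/2}$, and the slopes lie in $\frac1{2p}\mathbb Z$. The arc splits into at most $N^2$ closed intervals, which we call *simple arcs*.

The following lemma takes the place of the usual nondegeneracy assumptions. It shows that no nonzero element of $\mathcal N(A)$ can leave the scaled subspace nearly invariant.

**Lemma 3.4.** *Let $A$ be diagonal with entries in $[0,1]$, distinct entries differing by at least $1/q$. Let $\sigma>0$ and $\bar r\ge\log(2n)$. Suppose that a subspace $\mathcal M$ and matrices $Y,Y_1\succ0$ satisfy*

$$d(Y,I)\le\bar r,\quad d(Y_1,e^{\sigma A})\le\bar r,\quad Y-e^{-\sigma}Y_1\in\mathcal M,\quad Y^{-1}-Y_1^{-1}\in\mathcal M^\perp.$$

*Let $H\in\mathcal N(A)$ with $\|H\|_F=1$, and let $\eta\ge0$ be such that*

$$\operatorname{dist}(HW+WH^\top,\mathcal M)\le\eta\|W\|_F\qquad\text{for all }W\in\mathcal M.$$

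*Then $\eta+e^{-\sigma/(2q)}\ge e^{-9n\bar r}$.*

**Proof:** Put $\xi=e^{-\sigma/(2q)}$, $b=e^{2\bar r}$, $P=e^{-\sigma}Y_1$, and $R=Y_1^{-1}$. Let $\mathcal H(W)=HW+WH^\top$, an operator of norm at most $2$. We have

$$P\preceq e^{\bar r}e^{-\sigma(I-A)},\qquad R\preceq e^{\bar r}e^{-\sigma A}.$$

In particular $Y$, $Y^{-1}$, $P$, and $R$ all have Frobenius norm at most $b/2$.

A nonzero column $j$ of $H$ has $a_j\le1-1/q$, and a nonzero row $i$ has $a_i\ge1/q$. Hence $\|HP^{1/2}\|_F^2$ and $\|R^{1/2}H\|_F^2$ are at most $e^{\bar r}\xi^2$. It follows that

$$\|\mathcal HP\|_F\le b\xi,\qquad\|\mathcal H^*R\|_F\le b\xi.$$

By induction, $\operatorname{dist}(\mathcal H^jW,\mathcal M)\le j2^{j-1}\eta\|W\|_F$ for $W\in\mathcal M$. For $j\ge1$, write

$$\langle\mathcal H^jY,Y^{-1}\rangle=\langle\mathcal H^j(Y-P),Y^{-1}-R\rangle+\langle\mathcal H^jP,Y^{-1}-R\rangle+\langle\mathcal H^jY,R\rangle.$$

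Since $Y-P\in\mathcal M$ and $Y^{-1}-R\in\mathcal M^\perp$, this is at most $j2^jb^2(\eta+\xi)$ in absolute value.

The matrix $H$ is nilpotent, so $e^{zH}\circ Y=\sum_{j\le2n-2}z^j\mathcal H^jY/j!$. For real $z$ with $|z|\le nb$, we get

$$b^{-1}\|e^{zH}\|_F^2\le\langle e^{zH}\circ Y,Y^{-1}\rangle\le n+2n(2nb)^{2n}b^2(\eta+\xi).$$

The polynomial $\operatorname{tr}(H^\top e^{zH})$ has degree less than $n$ and derivative $1$ at $z=0$. By Bernstein's inequality, its absolute value is at least $b$ at some point of $[-nb,nb]$. At that point the left side above is at least $b\ge n+1$. The result follows from $2n(2nb)^{2n}b^2\le e^{(6n+5)\bar r}\le e^{9n\bar r}$. □

We can now prove that a single prediction is valid almost to the end of a simple arc, however long the arc is.

**Lemma 3.5.** *There is an absolute constant $c$ in (6) with the following property. Suppose that iteration $k$ reaches Step 2.2 and that a simple arc contains $[t_k,t']$, where $t_k+2S\le t'\le T$. Then Step 2.3 is well defined and*

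$$d(Y_k(t),X(t))\le8r\qquad\text{for }t_k+S\le t\le t'-S/2.$$

**Proof:** Put $s=t-t_k-S$ and $\hat X(s)=X(t)$. The variable $s$ ranges over $[-S,E]$, where $E=t'-t_k-S\ge S$. After rescaling and permuting the columns of $G$, we have $d(\hat X(s),G\circ e^{-sA_*})\le r$, where $A_*=\operatorname{diag}(a_i)$ has nondecreasing entries in $\frac1p\mathbb Z$.

Call a quantity *moderate* if its norm is at most $\exp(\mathcal O(n^6r))$. Call it *negligible* if its norm is at most $e^{-S/(4q)}$ times a moderate number. The implied constants will not depend on $c$. Since $S/(4q)\ge cn^6r/4$, a large $c$ makes every negligible bound below as small as we need relative to the reciprocals of the moderate ones.

*Step 1: the exponents are found exactly.* Applying (8) between $s=-S$ and $s=S$ shows that each $a_i$ is within $3r/(2S)<1/q$ of $[0,1]$. Hence $a_i\in[0,1]$.

The points $X_k$ and $X_k'$ are within distance $2r$ of $G\circ e^{SA_*}$ and $G\circ e^{-SA_*}$. By the minimax principle for generalized eigenvalues, $\|A'-A_*\|\le2r/S<1/(2q^2)$. Rounding therefore gives $A=A_*$, and

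$$d(B\circ e^{\pm SA},\,G\circ e^{\pm SA})\le4r.\tag{10}$$

*Step 2: a good scaling exists in the set searched.* Partition matrices into blocks according to the distinct values of $a_i$. Write $M^{[s]}=e^{sA/2}Me^{-sA/2}$. This operation multiplies $M_{ij}$ by $e^{s(a_i-a_j)/2}$.

Let $Q=B^{-1}G$. By (10), the matrices $Q^{[\pm S]}$ and their inverses have norm at most $e^{2r}$. So the off-diagonal blocks of $Q^{[s]}$ and of its inverse are negligible for $|s|\le S/2$. The block diagonal part $Q_0$ of $Q$ thus satisfies $\|Q_0\|\le e^{2r}$ and $\|Q_0^{-1}\|\le2e^{2r}$.

For $|s|\le S/2$, write $Q^{[s]}Q_0^{-1}=I+C$ with $C$ negligible. Let $\pi$ be the orthogonal projection onto $\mathcal N(A)$. For $H\in\mathcal N(A)$, the matrix $(I+H)Q^{[s]}$ is block upper triangular exactly when

$$H+\pi(HC)=-\pi(C).$$

This linear equation has a unique solution, which is negligible. If $H_*$ is the solution for $s=0$, uniqueness shows that $H_*^{[s]}$ is the solution for $s$.

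Put $U=(I+H_*)Q$. Then $U^{[s]}-Q_0$ is negligible at $s=-S/2$. Its entries do not grow with $s$, because $U$ is block upper triangular. Hence $U^{[s]}$ and its inverse have norm at most $4e^{2r}\le e^{3r}$ for all $s\ge-S/2$. The matrix $G_*=B(I+H_*)^{-1}$ satisfies $Ge^{-sA/2}=G_*e^{-sA/2}U^{[s]}$, and so

$$d(\hat X(s),\,G_*\circ e^{-sA})\le7r,\qquad-S/2\le s\le E.\tag{11}$$

If $\mathcal N(A)=\{0\}$, then $G_*=B$ and the lemma is proved. We assume otherwise from now on.

*Step 3: the tableau stays bounded.* Define

$$\mathcal M_s=(e^{sA/2}G_*^{-1})\circ\mathcal L=(U^{[s]}e^{sA/2}G^{-1})\circ\mathcal L.$$

Congruence by $I+H_*$ changes an orthonormal basis of $B^{-1}\circ\mathcal L$ negligibly and turns it into a basis $V$ of $\mathcal M_0$. By (5), $V_J$ is nonsingular, so $\Phi_s=\Phi_J(\mathcal M_s)$ is defined. Let

$$h(s)=\log\operatorname{vol}(e^{sD}V)-\log|\det(e^{sD}V)_J|=\tfrac12\log\det(I+\Phi_s^\top\Phi_s)\ge0.$$

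Again by (5), $h(0)=\mathcal O(N\log N)$.

Congruence by $U^{[s]}$ changes the logarithm of a volume by at most $6Nr$. Since the arc is simple, $h$ is within $N^2+6Nr$ of an affine function on $[-S/2,E]$, with slope in $\frac1{2p}\mathbb Z$. A nonzero slope would give $h\le\mathcal O(n^4r)-S/(4q)<0$ at one of the points $\pm S/2$. The slope is therefore zero, and

$$\|\Phi_s\|\le\exp(\mathcal O(n^4r)),\qquad-S/2\le s\le E.\tag{12}$$

*Step 4: the selected Jacobian stays nonsingular.* For $H\in\mathcal N(A)$, let $F_s(H)=\Phi_J((I+H)\circ\mathcal M_s)$. If $\mathcal T$ is the matrix of the congruence by $I+H$, partitioned according to $J$ and $J^c$, then

$$F_s(H)=(\mathcal T_{21}+\mathcal T_{22}\Phi_s)(\mathcal T_{11}+\mathcal T_{12}\Phi_s)^{-1}.$$

By (12), $F_s$ and its first two derivatives are bounded by $\exp(\mathcal O(n^4r))$ on a ball of radius $\exp(-\mathcal O(n^4r))$ about $0$, uniformly for $s\in[-S/2,E]$. These maps are related by

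$$F_s(H^{[s]})_{\alpha\beta}=e^{s(w_\alpha-w_\beta)}F_0(H)_{\alpha\beta}.\tag{13}$$

The map used by the algorithm is $F(H)=F_0(\tilde H)$, where

$$I+\tilde H=(I+H)(I+H_*)^{-1}.\tag{14}$$

This is an affine change of variables on $\mathcal N(A)$, negligibly different from the identity. In particular, $F'(0)-F_0'(0)$ is negligible.

For $W\in\mathcal M_0$ and $W'=HW+WH^\top$, differentiation gives $(F_0'(0)H)\,W_J=W'_{J^c}-\Phi_0W'_J$. Hence

$$\operatorname{dist}(W',\mathcal M_0)\le\|F_0'(0)H\|_F\,\|W\|_F.$$

Apply Lemma 3.4 to $\mathcal M_0$, with $\bar r=7r$, $\sigma=S/2$, $Y=G_*^{-1}\circ\hat X(0)$, and $Y_1=G_*^{-1}\circ\hat X(-S/2)$. Its hypotheses follow from (2) and (11). The least singular value of $F_0'(0)$ is thus at least $\frac12e^{-63nr}$.

Consequently pivoting on $F'(0)$ is possible. Let $f_s$ consist of the components of $F_s$ that it selects. By (5) and $\dim\mathcal N(A)\le n^2$,

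$$|\det f_0'(0)|\ge\exp(-\mathcal O(n^3r)).\tag{15}$$

By (13), $\det f_s'(0)=e^{\chi s}\det f_0'(0)$ with $\chi\in\frac1{2p}\mathbb Z$. This determinant is moderate at both points $\pm S/2$, so (15) forces $\chi=0$. Cramer's rule now shows that $f_s'(0)^{-1}$ is moderate on all of $[-S/2,E]$.

*Step 5: one root serves the whole arc.* Every selected component $(\alpha,\beta)$ has $w_\alpha>w_\beta$. Indeed, (13) gives, at $H=0$,

$$\frac{\partial(F_0)_{\alpha\beta}}{\partial H_{ij}}=\exp\Big(\frac S2\Big(w_\alpha-w_\beta-\frac{a_i-a_j}2\Big)\Big)\frac{\partial(F_{-S/2})_{\alpha\beta}}{\partial H_{ij}}.$$

If $w_\alpha\le w_\beta$, this whole row of the Jacobian would be negligible, contradicting (15).

Fix $s\in[0,E-S/2]$. The selected components have $w_\alpha-w_\beta\ge1/(2q)$. By (13), and by (12) at $s+S/2$, the residual $f_s(0)$ is negligible. The Newton-Kantorovich theorem [16] and the bounds of Step 4 give a negligible root $H_s$ of $f_s$.

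The matrix $H_s^{[-s]}$ is a root of $f_0$, and its entries are no larger in absolute value than those of $H_s$. The map $f_0$ is injective on a ball about $0$ whose radius has a moderate reciprocal. Therefore $H_s^{[-s]}=H_0$. In other words, $H_0^{[s]}$ is negligible for every $s\in[0,E-S/2]$.

Newton's method is invariant under (14), so Step 2.3 applies it to $f_0$ from a negligible starting point. Its errors satisfy $\gamma_{j+1}\le C_1\gamma_j^2$ with a moderate $C_1\ge10$, and $C_1\gamma_0\le1/e$. The final iterate thus satisfies $\|\tilde H-H_0\|_F\le e^{-T}/10$. Since $s\le T$ and $a_i\in[0,1]$, we obtain $\|\tilde H^{[s]}\|_F\le1/4$. Finally,

$$Y_k(t)=\big(G_*e^{-sA/2}(I+\tilde H^{[s]})^{-1}\big)\circ I$$

is within distance $1\le r$ of $G_*\circ e^{-sA}$. Together with (11), this proves the lemma. □

The last lemma connects the two kinds of arcs.

**Lemma 3.6.** *An algebraic arc of degree $\delta$ and width $r_0$ is covered by at most $6n\delta^2$ intervals that are $(r,\delta)$-arcs, with $r=11r_0+50n\delta^3$.*

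**Proof:** Let $\Sigma$ be the normalization of the projective closure of the curve that contains the graph of $Y$. Its genus is at most $(\delta-1)(\delta-2)/2$. The function $\mu$ has degree at most $\delta$ on $\Sigma$, so it has at most $\delta^2-\delta$ ramification points by the Riemann-Hurwitz formula. There are also at most $\delta$ points at infinity and at most $n\delta$ zeros of $\det Y$.

The values of $-\log|\mu|$ at all these points cut the arc into at most $\delta^2+n\delta+1\le2n\delta^2$ open intervals. Fix one of them. Over the corresponding annulus, $\mu$ is an unramified covering. Hence $Y(e^{-z})$ and its inverse extend holomorphically to the vertical strip over the interval, with period $2\pi ip$ for some $p\le\delta$.

*Growth on vertical lines.* Let $u(z)=v^\top Y(e^{-z})^{\pm1}v$ for a real vector $v\ne0$. This function has degree at most $n\delta$ on $\Sigma$. It therefore satisfies a nontrivial equation

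$$\sum_{j=0}^{\delta}p_j(\mu)\,u^j=0,\qquad\deg p_j\le n\delta.\tag{16}$$

Call $t$ *good* if $|t+\log|\zeta||\ge1$ for every nonzero root $\zeta$ of every nonzero $p_j$. Every closed interval of length $\Lambda=4n\delta^3$ contains a good point.

For good $t$, each nonzero $|p_j|$ is within a factor $2^{n\delta}$ of a constant on the circle $|\mu|=e^{-t}$. Where $u\ne0$, the two largest terms of (16) are within a factor $\delta$ of each other in modulus. So $\log|u|$ lies within $2n\delta$ of one of at most $\delta^2$ numbers determined by $t$. Since $u(t)>0$, continuity gives $|u(z)|\le e^\Lambda u(t)$ on the line $\operatorname{Re}z=t$.

Now let $t$ be at distance at least $\Lambda+1$ from both ends of the interval. Choose good points within $\Lambda$ of $t$ on either side. By (8), the values of $\log u$ at these points exceed $\log u(t)$ by at most $\Lambda+2r_0+\log(2n)$. The maximum principle yields

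$$\sup_{\operatorname{Re}z=t}|u(z)|\le e^{b}u(t),\qquad b=2\Lambda+2r_0+\log(2n).\tag{17}$$

*Comparison with a geodesic.* By (8), any interval of length at most $2\Lambda+2$ is an $(r,\delta)$-arc with $A=0$. This covers the two ends, or the whole interval if it is short. It remains to treat the middle part, which we translate to $[0,2\ell]$.

After a congruence, the comparison curve $\hat Y(t)$ satisfies $\hat Y(0)=I$ and $\hat Y(2\ell)=e^{-2\ell A'}$ with $A'=\operatorname{diag}(a_i')$. The three-lines theorem and (17) give

$$\hat Y(t)_{ii}\le e^{b-ta_i'},\qquad(\hat Y(t)^{-1})_{ii}\le e^{b+ta_i'}.\tag{18}$$

Thus $d(\hat Y(t),e^{-tA'})\le b+\log n$.

*Rounding the exponents.* Expand $\hat Y(z)_{ii}=\sum_{j\in\mathbb Z}c_je^{-jz/p}$. Cauchy's estimates on the two boundary lines give

$$|c_j|e^{-\ell j/p}\le e^{b-\ell a_i'}\,e^{-\ell|a_i'-j/p|}.$$

By (18), $\hat Y(\ell)_{ii}\ge1/(\hat Y(\ell)^{-1})_{ii}\ge e^{-b-\ell a_i'}$. Let $\eta$ be the distance from $a_i'$ to $\frac1p\mathbb Z$. If $\ell\ge p$, summing over $j$ gives $e^{-2b}\le4e^{-\ell\eta}$. If $\ell<p$, then $\ell\eta\le1/2$. In both cases $2\ell\eta\le4b+4$.

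Rounding $A'$ to $\frac1p\mathbb Z$ therefore gives (7) with radius $r_0+5b+\log n+4\le r$. Each of the $2n\delta^2$ intervals needs at most three arcs. □

## 4. Iteration bounds

The first result bounds the work by the number of geodesic arcs.

**Theorem 4.1.** *For every $\mathcal L$, $r\ge\log(2n)$, and $q\ge1$, Algorithm 2.2 returns a point centered at $T$. The number of linear systems that it solves is $\mathcal O(\sqrt n\log(1/\epsilon))$ and is also*

$$\mathcal O\Big(n^5\,r\,K_{r,q}\,\big(n^{5.5}q^2+\log\log(1/\epsilon)\big)\Big).$$

**Proof:** The output is centered by Lemmas 3.1 and 3.2. Step 2.1 solves $\mathcal O(\sqrt nS)$ systems. Steps 2.3 and 2.4 solve $\mathcal O(nr\log T)$ systems, which is also $\mathcal O(\sqrt nS)$ by (6). These two steps are executed only after Step 2.1 has advanced $t$ by $2S$. This proves the first bound.

Cover $[0,T]$ by at most $N^2K_{r,q}$ simple arcs contained in it. We claim that at most two iterations start in each. Let $t_k$ be the first starting time in a simple arc with right end $t'$. If $t'<t_k+2S$, then Step 2.1 either terminates the algorithm or leaves the arc.

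Otherwise, Lemmas 3.5 and 3.2 show that the corrector accepts every trial value up to $t'-S/2$. At the end of the bisection, either $t_{k+1}=T$ or the value $t_{k+1}+1$ has been rejected. In the second case $t_{k+1}>t'-S/2-1$, and the next iteration terminates or leaves the arc.

The total is therefore $\mathcal O(N^2K_{r,q}\sqrt nS)$, which is the second bound. □

The parameters can be removed by interleaving. For $j=0,1,\dots$, run a copy of Algorithm 2.2 with $r=q=2^jn$. Give the $i$-th linear solve to copy $j$ when $2^j$ is the largest power of two dividing $i$, and stop when some copy finishes. We call this the *parameter-free algorithm*. Because of copy $0$, it solves $\mathcal O(\sqrt n\log(1/\epsilon))$ systems.

**Theorem 4.2.** *Suppose that $[0,T]$ is covered by $K$ algebraic arcs of degree $\delta$ and width $r_0$. Then Algorithm 2.2 with $r=11r_0+50n\delta^3$ and $q=\delta$ solves*

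$$\mathcal O\big(n^{12.5}\,\delta^7\,(1+r_0)\,K\log\log(1/\epsilon)\big)$$

*linear systems. The parameter-free algorithm solves at most*

$$\big(n\delta(1+r_0)\big)^{\mathcal O(1)}\,K\log\log(1/\epsilon).$$

**Proof:** Lemma 3.6 gives $K_{r,\delta}\le6n\delta^2K$, and Theorem 4.1 gives the first bound. For the second, take the least $j$ with $2^jn\ge r$. The number $K_{r,q}$ does not increase with $r$ or $q$, so the same cover applies to copy $j$. Interleaving multiplies its count by at most $2^{j+1}$. □

The central path is itself an algebraic arc, of width zero. This gives a bound in which the data do not appear.

**Theorem 4.3.** *For every $\mathcal L$, the parameter-free algorithm solves at most*

$$2^{\mathcal O(n^2)}\log\log(1/\epsilon)$$

*linear systems. If $\mathcal L$ is given by (3) for a semidefinite program with $m_0\ge1$ independent equality constraints, it solves at most $n^{\mathcal O(m_0)}\log\log(1/\epsilon)$ systems.*

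**Proof:** With $Z=\mu X^{-1}$, the path satisfies

$$X-\mu I\in\mathcal L,\qquad Z-\mu I\in\mathcal L^\perp,\qquad XZ+ZX=2\mu I.$$

These are $N$ quadratic equations on a space of dimension $N+1$. On the path, their linearization for fixed $\mu$ gives $\Delta Z=-\mu X^{-1}\Delta XX^{-1}$. Since $\langle\Delta X,\Delta Z\rangle=0$, both matrices vanish.

The path therefore lies on a single irreducible component, of dimension one. By Bézout's inequality [7] its degree is at most $2^N$, and projection onto $(\mu,X)$ does not increase the degree. Theorem 4.2 applies with $K=1$, $r_0=0$, and $\delta=2^N$.

For the second claim, write the constraints as $\langle C_i,X\rangle=b_i$ and the dual slack as $Z=C_0-\sum_iy_iC_i$. The path satisfies the $m_0$ equations

$$\mu\langle C_i,\operatorname{adj}Z\rangle=b_i\det Z,$$

which have degree at most $n_0$ in $(\mu,y)$. On the path, their Jacobian in $y$ is a nonzero multiple of the Hessian of $-\log\det Z$. So the path lies on an irreducible curve of degree at most $n_0^{m_0}$. The map to $(\mu,\mu Z^{-1},Z)$ is given by polynomials of degree at most $n_0+1$ over the common denominator $\det Z$. We may thus take $\delta=(n_0+1)n_0^{m_0}$. □

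We next compare the algorithm with all methods that move along segments, as [2] does for linear programming. For $\theta\in(0,1]$, the wide neighborhood consists of the strictly feasible pairs with $\lambda_{\min}(XZ)\ge\theta\mu$, where $\mu=\langle X,Z\rangle/n_0$.

**Theorem 4.4.** *Let $\mathcal L$ be given by (3). Suppose that a polygonal curve with $K$ segments lies in the wide neighborhood and joins a pair with $\mu\ge1$ to a pair with $\mu\le\epsilon$. Then the parameter-free algorithm solves at most*

$$\big(n\log(2n/\theta)\big)^{\mathcal O(1)}\,K\log\log(1/\epsilon)$$

*linear systems.*

**Proof:** For a pair in the neighborhood, $\langle X-X_\mu,Z-Z_\mu\rangle=0$ gives $\langle X,Z_\mu\rangle+\langle X_\mu,Z\rangle=2n_0\mu$. Hence $X\preceq2n_0X_\mu$ and $Z\preceq2n_0Z_\mu$. It follows that

$$X\succeq\theta\mu Z^{-1}\succeq\frac{\theta}{2n_0}X_\mu,$$

and likewise for $Z$. The function $\mu$ is affine on the feasible set. Each segment on which it is not constant therefore gives an algebraic arc of degree one and width $\log(2n_0/\theta)$. These arcs cover $[0,T]$, and Theorem 4.2 applies. □

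The algorithm can also be exponentially faster, as a function of the accuracy, than every polygonal curve of bounded width. Take the subspace

$$\mathcal L=\{W\in\mathbb S^3:\ W_{22}=W_{13},\ W_{33}=0\},$$

which is of the type introduced by Sturm [20]. Solving (1) gives

$$X(t)_{22}=\frac{\mu+\sqrt{\mu^2+8\mu}}4\in\big[\sqrt{\mu/2},\sqrt\mu\,\big].$$

Let $y(\mu)$ be affine and within a factor $e^{r_0}$ of this entry on $[\mu_1,\mu_0]$. Evaluating $y$ at $\sqrt{\mu_0\mu_1}$ gives

$$\frac{e^{-r_0}(\mu_0\mu_1)^{1/4}}{\sqrt2}\le y(\mu_1)+\sqrt{\mu_1/\mu_0}\;y(\mu_0)\le2e^{r_0}\sqrt{\mu_1}.$$

Thus $\log(\mu_0/\mu_1)\le8r_0+5$. A polygonal curve of width $r_0$ needs at least $\log(1/\epsilon)/(8r_0+5)$ segments, whereas Theorem 4.3 gives $\mathcal O(\log\log(1/\epsilon))$ linear systems.

These results do not give a bound $\mathrm{poly}(n)\log\log(1/\epsilon)$ for all semidefinite programs, since the number and the degree of the arcs are bounded only exponentially in general. They give such a bound for every family of problems whose paths are covered by polynomially many algebraic arcs of polynomial degree and width.

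## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, “Log-barrier interior point methods are not strongly polynomial,” SIAM J. Appl. Algebra Geom., vol. 2, pp. 140–178, 2018.
2. X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh, “Interior point methods are not worse than simplex,” in Proc. 63rd IEEE Symposium on Foundations of Computer Science, 2022, pp. 267–277.
3. C. Bao, C. Ding, F. Feng, and J. Li, “Stratification for nonlinear semidefinite programming,” arXiv:2601.08362, 2026.
4. S. Basu and A. Mohammad-Nezhad, “On the complexity of analyticity in semi-definite optimization,” arXiv:2301.06257, 2023.
5. A.S. El-Bakry, R.A. Tapia, T. Tsuchiya, and Y. Zhang, “On the formulation and theory of the Newton interior-point method for nonlinear programming,” J. Optim. Theory Appl., vol. 89, pp. 507–541, 1996.
6. M. Heinkenschloss, M. Ulbrich, and S. Ulbrich, “Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption,” Math. Programming, vol. 86, pp. 615–635, 1999.
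7. J. Heintz, “Definability and fast quantifier elimination in algebraically closed fields,” Theoret. Comput. Sci., vol. 24, pp. 239–277, 1983.
8. G.R. Kempf, “Instability in invariant theory,” Ann. of Math., vol. 108, pp. 299–316, 1978.
9. M. Kojima, M. Shida, and S. Shindoh, “Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs,” Math. Programming, vol. 80, pp. 129–160, 1998.
10. V. Kolmogorov, S. Naldi, and J. Zapata, “Certifying solutions of degenerate semidefinite programs,” arXiv:2405.13625, 2024.
11. Z.-Q. Luo, J.F. Sturm, and S. Zhang, “Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming,” SIAM J. Optim., vol. 8, pp. 59–81, 1998.
12. A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, “Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization,” arXiv:2611.07080, 2026.
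13. M. Mohammadisiahroudi, B. Augustino, P. Sampourmahani, and T. Terlaky, “Quantum computing inspired iterative refinement for semidefinite optimization,” arXiv:2312.11253, 2023.
14. Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM: Philadelphia, 1994.
15. F. Permenter, “Log-domain interior-point methods for convex quadratic programming,” arXiv:2212.02294, 2022.
16. F. Permenter, “A geodesic interior-point method for linear optimization over symmetric cones,” SIAM J. Optim., vol. 33, pp. 1006–1034, 2023 (see also [15]). For the Newton-Kantorovich theorem: J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press: New York, 1970.
17. F.A. Potra and R. Sheng, “A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming,” SIAM J. Optim., vol. 8, pp. 1007–1028, 1998.
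18. J. Renegar, “On the computational complexity of approximating solutions for real algebraic formulae,” SIAM J. Comput., vol. 21, pp. 1008–1025, 1992.
19. S. Sremac, H.J. Woerdeman, and H. Wolkowicz, “Error bounds and singularity degree in semidefinite programming,” arXiv:1908.04357, 2019.
20. J.F. Sturm, “Error bounds for linear matrix inequalities,” SIAM J. Optim., vol. 10, pp. 1228–1248, 2000.
21. S.A. Vavasis and Y. Ye, “A primal-dual interior point method whose running time depends only on the constraint matrix,” Math. Programming, vol. 74, pp. 79–120, 1996.
22. L.N. Vicente, “Local convergence of the affine-scaling interior-point algorithm for nonlinear programming,” Comput. Optim. Appl., vol. 17, pp. 23–35, 2000.
23. H. Yamashita and H. Yabe, “Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization,” Math. Programming, vol. 75, pp. 377–397, 1996.
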